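# Sharp Rates for Aggregating Gaussian Process Experts under Random Data Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed Gaussian process (GP) regression divides $n$ samples among $M$ agents, fits one GP per agent, and fuses the local predictions at the test point. Nested Kriging is the best possible fusion rule, but its convergence rate has not been known. We determine this rate, up to constants, for Matérn-type priors of any smoothness $\nu$ in any dimension $d$, with noisy labels and samples assigned to agents independently at random. With $m=n/M$ and $\beta=2\nu/(2\nu+d)$, the mean squared error has order $\max\{m,\,n/m^{\beta}\}^{-\beta}$ for every $2\le M\le n$, whereas centralized regression attains $n^{-\beta}$. Thus no fusion rule improves on the rate of a single agent until $M$ exceeds $m^\beta$. Products of experts and Bayesian committee machines do not improve on it even with exponentially more agents. We then show that a smaller local regularization, combined with explicit signed weights, restores the centralized rate for every number of agents, including the range in which plain averaging fails.

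## I. Introduction

### A. Background

Exact GP regression needs all data in one place and has cubic cost [1]. A standard alternative trains local models, called experts, on disjoint subsets and combines their predictions. It is used both for large data sets [4] and in robot teams whose data are distributed from the start [9]. Random partitions are a basic case, since they describe agents that sample the same environment without coordination. The central statistical question is how much accuracy is lost by fusing predictions instead of data.

### B. Related Works

The Bayesian committee machine (BCM) [2], the product of experts (PoE), the generalized PoE [3] and the robust BCM [4] weight the experts through their posterior variances. Nested Kriging [5] also uses the covariances between experts, and it is optimal among all pointwise fusion rules under the GP prior. The closest work to ours is that of Bachoc et al. [6], who show that variance-based rules can be inconsistent and establish consistency of nested Kriging. Consistency of other schemes is studied in [7] and, for random partitions with $M^2=O(n)$, in [8]. To our knowledge, no sharp rate is available for nested Kriging, and hence none for the best fusion rule.

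Rates are known for averaging. In the white noise model, Szabó and van Zanten [10] show that averaging local posteriors is suboptimal unless the local models are rescaled. That model has no sampling locations, so all experts apply the same linear smoother. Divide-and-conquer kernel regression [11] and its Bayesian counterpart [12] attain optimal rates by regularizing the local fits less, provided that $M$ is sufficiently small. Such a restriction is necessary for averaged smoothing splines [13]. It has been relaxed using unlabeled data [14] or further communication rounds [15]. Spatial partitions are another route [16], but they require control over which agent receives which sample.

### C. Contributions

We answer four questions.

- **Q1** *Can any fusion of the usual local posterior means match the centralized GP?*
- **Q2** *What is the exact rate of nested Kriging?*
- **Q3** *Can retuned experts reach the centralized rate with arbitrarily many agents?*
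- **Q4** *How far are the commonly used rules from the optimum?*

Theorem 1 answers **Q1** negatively whenever $M$ and $n/M$ both grow. Theorem 3 answers **Q2** with no logarithmic gap. Theorem 4 answers **Q3** positively, using one prediction per agent and weights that do not depend on the labels. Proposition 1 answers **Q4**.

Both directions rest on one observation. An expert smooths over many samples, so fine features of the target reach the aggregator through the random fluctuations of its sampling locations. The lower bound limits the information in these fluctuations, and the upper bound extracts it.

### D. Notation

The Euclidean norm is $|\cdot|$. Positive constants $c,C$ may change between lines. They depend only on the kernel, the dimension, the noise level and the density bounds below. We write $a\asymp b$ when $cb\le a\le Cb$. For a finite point configuration $X$, the configuration with an additional point $z$ is $X+z$.

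## II. Problem Setting

### A. Problem Formulation

The goal is to predict an unknown function $f$ at a fixed point $x\in\mathbb X=[0,1]^d$. All bounds are uniform in $x$, including boundary points.

**Assumption 1.** The function $f$ is a centered stationary GP on $\mathbb R^d$ with kernel $k$ and $k(z,z)=1$. Its spectral density lies between two positive multiples of $(1+|\xi|^2)^{-s}$, where $s=\nu+d/2$ and $\nu>0$.

Assumption 1 covers all Matérn kernels. The reproducing kernel Hilbert space $\mathcal H$ of $k$ is the Sobolev space $H^s(\mathbb R^d)$ with an equivalent norm, denoted by $\|\cdot\|$. We set $\beta=\nu/s\in(0,1)$.

**Assumption 2.** The inputs $x_1,\dots,x_n$ are i.i.d. with density $p$ on $\mathbb X$, where $0<p_-\le p\le p_+<\infty$. The labels are $y_i=f(x_i)+\epsilon_i$ with $\epsilon_i\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. Each sample goes to a uniformly chosen one of $M$ agents, where $2\le M\le n$. The function, inputs, noise variables and assignments are mutually independent.

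The inputs $X_j$ of agent $j$ are called its *design*. Their expected number is $m=n/M$.

### B. Local Experts and Aggregation Rules

An agent with design $X$, labels $y$ and regularization $\tau>0$ computes

$$
\begin{aligned}
w_X&=(K_X+\tau^2I)^{-1}k_X(x),\qquad \mu_X=w_X^\top y,\\
c_X(z,z')&=k(z,z')-k_X(z)^\top(K_X+\tau^2I)^{-1}k_X(z'),
\end{aligned}\tag{1}
$$

where $K_X$ is the Gram matrix and $k_X(z)$ is the kernel vector. Its reported variance is $v_X(z)=c_X(z,z)$. An empty design gives $\mu_X=0$ and $c_X=k$. We abbreviate the prediction of agent $j$ by $\mu_j$, and write $W_Xg=w_X^\top g(X)$ for the prediction from noiseless values of a function $g$.

The experts are *calibrated* if $\tau=\sigma$. In that case (1) is the local posterior used by the usual aggregation methods. More generally, $\tau$ is *admissible* if $\sigma^2m^{-2\nu/d}\le\tau^2\le\sigma^2$. Define the local bandwidth $h$ and the number $N$ of samples per bandwidth by

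$$
h=\Big(\frac{\tau^2}{\sigma^2m}\Big)^{1/(2s)},\qquad N=mh^d,\qquad\text{so that}\quad \tau^2=\sigma^2Nh^{2\nu}.\tag{2}
$$

Admissibility gives $h\le1\le N$. Calibrated experts have $N=m^\beta=h^{-2\nu}$.

**Definition 1.** An *aggregation rule* is a measurable function $T$ of $\mu_1,\dots,\mu_M$ and $X_1,\dots,X_M$. Its risk is $\mathbb E(T-f(x))^2$. The smallest risk is denoted by $R^*$.

A rule may therefore use every local variance and every covariance between experts. Given the designs, $f(x)$ and the predictions are jointly Gaussian. The optimal rule is their conditional mean, which is linear in the predictions. This is nested Kriging [5], so $R^*$ is its risk.

For a finite signed measure $\Lambda$, one has $\mathbb E(\Lambda f)^2=\sup_{\|g\|\le1}(\Lambda g)^2$. Hence a linear rule $\sum_ja_j\mu_j$ with design-dependent weights has conditional risk

$$
\varrho=\sup_{\|g\|\le1}\Big(g(x)-\sum_ja_jW_{X_j}g\Big)^2+\sigma^2\sum_ja_j^2|w_{X_j}|^2.\tag{3}
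$$

**Problem:** Under Assumptions 1 and 2, which hold throughout, determine the order of $R^*$ for calibrated experts and all $(n,M)$. Decide also whether another choice of $\tau$ attains the centralized order $n^{-\beta}$ for all $(n,M)$.

## III. Limits of Aggregating Calibrated Experts

### A. Information in One Prediction

Let $\mathbb E_P$ denote expectation when the designs are independent Poisson processes with intensity $mp$. This model is only a tool for the analysis.

**Lemma 1.** If $1\le J\le M/2$ and $F\ge0$, then $\mathbb EF(X_1,\dots,X_J)\le C\,\mathbb E_PF(X_1,\dots,X_J)$.

*Proof:* Appendix A.

The sensitivity of a prediction to a perturbation $g$, relative to its noise, is

$$
I_g(X)=\frac{(W_Xg)^2}{|w_X|^2}\le\sum_{z\in X}g(z)^2,\tag{4}
$$

with $I_g(X)=0$ if $w_X=0$. The right side is the corresponding quantity for the raw labels.

**Lemma 2.** For every $\tau>0$ and nonzero $g\in\mathcal H$,

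$$
R^*\ge\frac{g(x)^2}{\|g\|^2+\sigma^{-2}M\,\mathbb EI_g(X_1)}.\tag{5}
$$

In particular, $R^*\ge cn^{-\beta}$.

*Proof:* Appendix B.

### B. A Lower Bound for Every Rule

For a bump of width $b$, the raw labels of an agent carry information of order $mb^d$. After a small correction of the bump, its prediction retains at most a fraction of order $1/N$.

**Lemma 3.** Let $\tau=\sigma$. There are constants $m_0$ and $\theta\in(0,1]$ such that, for $m\ge m_0$ and $0<b\le\theta h$, some $g\in\mathcal H$ satisfies

$$
g(x)\ge\tfrac12,\qquad \|g\|^2\le Cb^{-2\nu},\qquad \mathbb E_PI_g(X)\le Cmb^d/N.
$$

*Proof:* Appendix B.

**Theorem 1.** For calibrated experts, every aggregation rule has risk at least $c\,n_{\rm eff}^{-\beta}$, where

$$
n_{\rm eff}=\max\{m,\;n/m^\beta\}.
$$

*Proof:* Appendix B.

Since $n/n_{\rm eff}=\min\{M,m^\beta\}$, the loss relative to centralized regression diverges whenever both the number and the size of the experts grow. It is polynomial in $n$ for $M\asymp n^a$ with any $0<a<1$.

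## IV. Rate-Optimal Aggregation

### A. Construction of Signed Weights

If a sample at $z$ is added to the design $X$, it receives the weight

$$
\omega_X(z)=\frac{c_X(x,z)}{\tau^2+v_X(z)}.
$$

The prediction then moves by $\omega_X(z)$ times the residual at $z$. Experts that happen to have extra samples near $x$ are therefore slightly less biased. Correlating the predictions with this excess estimates the bias that all experts share. This use of a covariance with sample counts is related to the infinitesimal jackknife for bagging [17].

For $0<b\le1$, let $Q_b=(1-b)x+b\mathbb X$. These are nested cubes in $\mathbb X$ that contain $x$. Let $L$ be the integer in Lemma 6 of Appendix C, which depends only on $\nu$ and $d$. Let $\kappa_b$ represent evaluation at $x$ in the space of polynomials of degree at most $L$ with the $L^2(Q_b)$ inner product, and extend it by zero. Then

$$
\int\kappa_bP=P(x)\quad(\deg P\le L),\qquad |\kappa_b|\le Cb^{-d},\tag{6}
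$$

where the bound follows by scaling. Define

$$
S(X)=\frac1m\sum_{z\in X}\frac{\kappa_b(z)}{p(z)}-1,\qquad
\alpha(X)=\frac{\omega_X(x)+S(X)}{\bar\omega},\qquad \bar\omega=\mathbb E_P\,\omega_X(x).
$$

For $M\ge4$ and $J=\lfloor M/2\rfloor$, the proposed rule is

$$
T_b=\mu_1+\frac1{J-1}\sum_{j=2}^{J}\alpha(X_j)(\mu_j-\mu_1).\tag{7}
$$

**Lemma 4.** Let $\tau$ be admissible, $0<b\le h$ and $e=\mu_X-f(x)$. Then $\mathbb E_P\alpha=1$ and

$$
\big|\mathbb E_P[\alpha W_Xg]-g(x)\big|\le Cb^\nu\|g\|\qquad(g\in\mathcal H).
$$

Moreover,

$$
\mathbb E_Pe^2\le\frac CN,\qquad \mathbb E_P\alpha^2\le\frac{CN^2}{mb^d},\qquad \mathbb E_P[\alpha^2e^2]\le\frac{CN}{mb^d}.
$$

*Proof:* Appendix C.

The weights reduce the bias from order $h^\nu$ to order $b^\nu$. The scale $b$ may be far below the spacing of any one design.

### B. Analysis of Prediction Performance

**Theorem 2.** For admissible $\tau$ and every $0<b\le h$,

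$$
R^*\le C\min\Big\{h^{2\nu}+\frac1{nh^d},\;\; b^{2\nu}+\frac{N}{nb^d}\Big\}.\tag{8}
$$

The average of $\mu_1,\dots,\mu_{\lfloor M/2\rfloor}$ satisfies the first bound. For $M\ge4$, the rule (7) satisfies the second.

*Proof:* Appendix C.

The next two results answer **Q2** and **Q3**.

**Theorem 3.** For calibrated experts and all $2\le M\le n$, the risk of nested Kriging satisfies

$$
R^*\asymp\max\{m,\;n/m^\beta\}^{-\beta}.
$$

*Proof:* Appendix C.

The rate changes at $M\asymp m^\beta$. Below this point, optimal fusion gains at most a constant factor over one agent. Above it, dividing the same data among *more* agents improves the rate. The worst choice is $m\asymp n^{1/(1+\beta)}$, with risk of order $n^{-\beta/(1+\beta)}$.

**Theorem 4.** Let $\tau^2=\sigma^2\max\{1/M,\;m^{-2\nu/d}\}$. Then $R^*\asymp n^{-\beta}$ for all $2\le M\le n$.

*Proof:* Appendix C.

The choice $\tau^2=\sigma^2/M$ is the reduced regularization of [11]. Theorem 4 stops reducing it when the bandwidth reaches the local sample spacing. The signed weights supply the remaining resolution.

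**Remark 1.** In (7), each participating agent reports two scalars, and fusion takes $O(M)$ operations. The rule needs $p$ and the deterministic number $\bar\omega$. Nested Kriging needs neither and has no larger risk, but it computes covariances between all pairs of experts.

**Remark 2.** Theorems 1–4 also hold for a deterministic target, with the risk replaced by its supremum over $\|f\|\le1$. The upper bounds follow from (3). Appendix B proves the corresponding version of (5).

### C. Comparison to Existing Rules

For PoE and generalized PoE, the weights are proportional to $\gamma_j/v_j$, where $v_j=v_{X_j}(x)$ and $\gamma_j\ge0$ depends only on the designs. For BCM and robust BCM, they equal $\gamma_jv_j^{-1}/(1+\sum_l\gamma_l(v_l^{-1}-1))$. All these weights are nonnegative, because $v_l\le1$.

**Proposition 1.**

(i) There is $c_0>0$ such that, if $\tau=\sigma$ and $M\le\exp(c_0m^\beta)$, every linear rule with nonnegative design-dependent weights has risk at least $cm^{-\beta}$.

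(ii) For every admissible $\tau$, the plain average of the $M$ predictions has risk at least $c\,m^{-2\nu/d}=c\,n^{-\beta}(M/n^\beta)^{2\nu/d}$.

*Proof:* Appendix D.

By (i), the gain of nested Kriging over a single agent requires negative weights in this range. By (ii), no admissible tuning lets plain averaging match Theorem 4 when $M/n^\beta\to\infty$.

For $\nu=3/2$ and $d=1$, the results give risks of order $n^{-\rho}$ with the following exponents $\rho$. The centralized exponent is $3/4$.

| Rule | $M=n^{1/4}$ | $M=n^{1/2}$ | $M=n^{3/4}$ |
|---|---|---|---|
| Best nonnegative weights, calibrated | $9/16$ | $3/8$ | $3/16$ |
| Nested Kriging, calibrated | $9/16$ | $15/32$ | $39/64$ |
| Nested Kriging, retuned | $3/4$ | $3/4$ | $3/4$ |

## V. Conclusion

Under independent random assignment, optimal fusion of calibrated GP experts has the accuracy of a centralized GP with $\max\{m,n/m^\beta\}$ samples. Variance-based rules do no better than the rate for $m$ samples over a very wide range of $M$. Retuned experts with signed weights recover the rate for all $n$ samples, however many agents there are.

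The analysis assumes a known kernel and positive noise, and the weights (7) use the randomness of the local sample sizes. Partitions with exactly equal sizes, overlapping experts as in [7], and weights fitted to the labels are not covered.

## Appendix A. Preliminaries

### 1) Identities for one expert

For $g\in\mathcal H$, let $r_X(z)=g(z)-k_X(z)^\top(K_X+\tau^2I)^{-1}g(X)$, so that $r_X(x)=g(x)-W_Xg$. Equation (1) gives

$$
c_X(x,x_i)=\tau^2w_{X,i}\quad(x_i\in X),\qquad r_X(z)=\langle g,c_X(z,\cdot)\rangle.\tag{9}
$$

These identities hold at every test point. They show that $c_X$ is the reproducing kernel of $\mathcal H$ under the norm $\|u\|_X^2=\|u\|^2+\tau^{-2}\sum_{z\in X}u(z)^2$. Therefore

$$
v_X(z)=\sup_{u\ne0}\frac{u(z)^2}{\|u\|_X^2},\qquad c_X(x,z)^2\le v_X(x)v_X(z),\tag{10}
$$

$$
v_X(x)=\|c_X(x,\cdot)\|^2+\tau^2|w_X|^2,\qquad |r_X(z)|\le\|g\|\sqrt{v_X(z)}.\tag{11}
$$

In particular, $v_{X+z}\le v_X\le1$.

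The map $g\mapsto r_X$ equals $\tau^2\big(\sum_{z\in X}k(z,\cdot)\otimes k(z,\cdot)+\tau^2I\big)^{-1}$ on $\mathcal H$. On sample values it acts as $\tau^2(K_X+\tau^2I)^{-1}$. Both operators are contractions, so

$$
\|r_X\|\le\|g\|,\qquad \sum_{z\in X}r_X(z)^2\le\sum_{z\in X}g(z)^2.\tag{12}
$$

The one-sample GP update shows that $z$ has weight $\omega_X(z)$ in $w_{X+z}$, and that

$$
W_{X+z}g-W_Xg=\omega_X(z)r_X(z),\qquad r_X(z)=\big(1+v_X(z)/\tau^2\big)r_{X+z}(z).\tag{13}
$$

### 2) Poisson processes

We use the Mecke equation and the Poincaré inequality [18, Theorems 4.1 and 18.7]:

$$
\mathbb E_P\sum_{z\in X}F(z,X)=m\int\mathbb E_PF(z,X+z)\,p(z)\,dz,\tag{14}
$$

$$
\operatorname{Var}_PF(X)\le m\int\mathbb E_P\big(F(X+z)-F(X)\big)^2p(z)\,dz.\tag{15}
$$

The first holds for nonnegative or integrable $F$, and the second for square-integrable $F$. For $g\in\mathcal H$, the variable $W_Xg$ is bounded by (11).

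*Proof of Lemma 1.* The designs in Assumption 2 are distributed as $M$ independent Poisson designs conditioned to have $n$ points in total. If the first $J$ contain $t$ points, their density relative to the unconditioned law is

$$
\Pr(\mathrm{Poi}(n-Jm)=n-t)\big/\Pr(\mathrm{Poi}(n)=n).
$$

Since $n-Jm\ge n/2$, Stirling's formula bounds the numerator above by $C/\sqrt n$ and the denominator below by $c/\sqrt n$. ∎

### 3) Bumps and polynomial approximation

Fix a smooth $\psi$ supported in the unit ball, with $0\le\psi\le1$ and $\psi(0)=1$. Put $\psi_a(z)=\psi((z-x)/a)$. Scaling the Fourier transform gives

$$
\|\psi_a\|\le Ca^{-\nu}\qquad(0<a\le1).\tag{16}
$$

Let $\ell=\lfloor\nu\rfloor+1$. For a cube $Q\subset\mathbb X$ of side $a$, let $\Pi_Qu=\sum_lu(t_l)L_l$ be tensor-product Lagrange interpolation on a regular grid with $\ell$ nodes per coordinate. Then

$$
\sup_Q|u-\Pi_Qu|\le Ca^\nu\|u\|.\tag{17}
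$$

To see this, approximate $u$ by the Taylor polynomial of degree $\ell-1$, at the center of $Q$, of its part with frequencies $|\xi|\le1/a$. The error on $Q$ is at most

$$
C\int_{|\xi|>1/a}|\hat u|+Ca^\ell\int_{|\xi|\le1/a}|\xi|^\ell|\hat u|\le Ca^\nu\|u\|,
$$

by Cauchy–Schwarz and $\ell>\nu$. The operator $\Pi_Q$ reproduces this polynomial and has a Lebesgue constant independent of $Q$, which gives (17).

By equivalence of norms, polynomials of bounded degree also satisfy

$$
\sup_Q|\nabla P|\le Ca^{-1}\sup_Q|P|.\tag{18}
$$

### 4) Size of the reported variance

The next proof is a version of the classical sampling-inequality argument [19].

**Lemma 5.** Let $\tau$ be admissible and $X$ be Poisson. There is $C_1\ge1$ such that every cube $Q\subset\mathbb X$ of side $a\in[h,1]$ satisfies

$$
\Pr\Big(\sup_Qv_X>C_1a^{2\nu}\Big)\le Ce^{-cma^d}.
$$

Consequently, $\Gamma_X=\max\{1,\,h^{-\nu}\sup_{Q_h}\sqrt{v_X}\}$ satisfies $\mathbb E_P\Gamma_X^q\le C_q$ for every $q\ge1$.

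*Proof.* Divide $Q$ into a fixed, sufficiently large number of congruent cubic cells. By (18), each polynomial $P=\Pi_Qu$ satisfies $|P|\ge\frac12\sup_Q|P|$ throughout some cell. If every cell contains at least $n_0>0$ design points, (17) yields

$$
\sup_Qu^2\le C\Big(a^{2\nu}\|u\|^2+\frac1{n_0}\sum_{z\in X}u(z)^2\Big)\le C\Big(a^{2\nu}+\frac{\tau^2}{n_0}\Big)\|u\|_X^2.
$$

By the Poisson Chernoff bound, we may take $n_0=cma^d$ outside an event of probability $Ce^{-cma^d}$. Since $\tau^2/(ma^d)\le\sigma^2a^{2\nu}$, the first claim follows from (10).

Taking $Q=Q_{th}$ gives $\Pr(\Gamma_X^2>C_1t^{2\nu})\le Ce^{-cNt^d}$ for $1\le t\le1/h$. For larger $t$ this probability is zero, since $v_X\le1$. As $N\ge1$, the moment bounds follow. ∎

## Appendix B. Proofs for Section III

*Proof of Lemma 2.* Condition on the designs and let $a_j$ be the optimal weights. Write

$$
g(x)=\Big(g(x)-\sum_ja_jW_{X_j}g\Big)+\sum_ja_jW_{X_j}g.
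$$

Cauchy–Schwarz and (3) give $g(x)^2\le\varrho\,\big(\|g\|^2+\sigma^{-2}\sum_jI_g(X_j)\big)$. Dividing and applying Jensen's inequality proves (5).

For $g=\psi_b$, equations (4) and (16) bound the denominator by $C(b^{-2\nu}+nb^d)$. The choice $b=n^{-1/(2s)}$ proves the last claim. ∎

For Remark 2, let $D$ be the denominator of (5). The targets $0$ and $g/\sqrt D$ lie in the unit ball of $\mathcal H$. The joint laws of designs and predictions under them have Kullback–Leibler divergence $M\mathbb EI_g(X_1)/(2\sigma^2D)\le1/2$. Le Cam's two-point bound [20, Ch. 2] gives worst-case risk at least $c\,g(x)^2/D$.

*Proof of Lemma 3.* Throughout, $X$ is Poisson, $\tau=\sigma$ and $N=h^{-2\nu}$.

*Step 1: typical designs.* Let $\phi=\psi_{Ah}$. By (16), we can fix $A\ge1$, and then $m_0$, so that $Ah\le1$ and $\|\phi\|\sqrt{C_1/N}\le1/2$ for $m\ge m_0$. Let $G$ be the set of designs such that

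$$
\sup_{\mathbb X}v_X\le C_1/N,\qquad \#(X\cap\operatorname{supp}\phi)\le C_2N,
$$

where $C_2$ is a large constant.

Cover $\mathbb X$ by at most $(2/h)^d$ cubes of side $h$, a number polynomial in $N$. Adding a point cannot increase $v_X$, and it raises the count by at most one. Lemma 5 and the Chernoff bound therefore give

$$
\Pr(X\notin G)+\sup_z\Pr(X+z\notin G)\le Ce^{-cN}.\tag{19}
$$

Let $\bar w(X)=\max_i|w_{X,i}|$, with $\bar w(\emptyset)=0$. On $G$,

$$
\bar w(X)\le\frac{C_1}{\sigma^2N},\qquad W_X\phi\ge\frac12,\qquad |w_X|^2\ge\frac1{4C_2N}.\tag{20}
$$

The first bound follows from (9) and (10), and the second from (11). The third follows from the second by Cauchy–Schwarz.

For every design, $\bar w\le\sigma^{-2}$ and $|W_X\phi|\le1+\|\phi\|\le C\sqrt N$. After increasing $m_0$, equations (19) and (20) thus imply

$$
\sup_z\mathbb E_P\bar w(X+z)^2\le C/N^2,\qquad \mathbb E_PW_X\phi\ge1/4.\tag{21}
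$$

*Step 2: fluctuations of a prediction.* Let $g\in\mathcal H$. By (13),

$$
|W_{X+z}g-W_Xg|\le(1+\sigma^{-2})\,\bar w(X+z)\,|r_{X+z}(z)|.
$$

Apply (15) and (14), then (12), and finally (14) and (21):

$$
\operatorname{Var}_P(W_Xg)\le C\,\mathbb E_P\Big[\bar w(X)^2\sum_{z\in X}r_X(z)^2\Big]
\le C\,\mathbb E_P\Big[\bar w(X)^2\sum_{z\in X}g(z)^2\Big]\le\frac{Cm}{N^2}\int g^2p.
$$

Suppose that $\mathbb E_PW_Xg=0$. Using (20) on $G$, and (4), (14) and (19) on its complement, we obtain

$$
\mathbb E_PI_g\le4C_2N\operatorname{Var}_P(W_Xg)+Cme^{-cN}\int g^2p\le\frac{Cm}N\int g^2p.\tag{22}
$$

*Step 3: a perturbation with zero mean response.* By (14) and (21),

$$
|\mathbb E_PW_X\psi_b|\le Cmb^d/N=C(b/h)^d.
$$

Put $t=\mathbb E_PW_X\psi_b/\mathbb E_PW_X\phi$ and $g=\psi_b-t\phi$. For sufficiently small $\theta$ and $b\le\theta h$, we have $|t|\le C(b/h)^d\le1/2$. Hence $g(x)\ge1/2$, $\|g\|\le Cb^{-\nu}$ and $\mathbb E_PW_Xg=0$. Also $\int g^2p\le C(b^d+t^2h^d)\le Cb^d$. Now (22) completes the proof. ∎

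*Proof of Theorem 1.* If $m<m_0$, then $n_{\rm eff}\asymp n$ and Lemma 2 suffices. Otherwise, Lemmas 1–3 give

$$
R^*\ge c\,\big(b^{-2\nu}+nb^d/N\big)^{-1}\qquad(0<b\le\theta h).
$$

Take $b=\theta\,n_{\rm eff}^{-1/(2s)}$, which is allowed because $n_{\rm eff}\ge m$. Since $n/N\le n_{\rm eff}$ and $1-d/(2s)=\beta$, both terms in parentheses are at most $Cn_{\rm eff}^\beta$. ∎

## Appendix C. Proofs for Sections IV-A and IV-B

The key estimate says that the effect of one added sample is close to a polynomial in its location, at every scale below $h$.

**Lemma 6.** There are integers $L,q$, depending only on $\nu$ and $d$, with the following property. For admissible $\tau$, any design $X$, any $\|g\|\le1$ and any $0<b\le h$, some polynomial $P$ of degree at most $L$ satisfies

$$
\sup_{Q_b}|\omega_Xr_X-P|\le C\Gamma_X^q\,b^\nu/N.
$$

*Proof.* Write $\Gamma=\Gamma_X$ and $\delta=(b/h)^\nu\le1$. Call a function on $Q_b$ *regular* if it is bounded by $C\Gamma^q$ and lies within $C\Gamma^q\delta$ of a polynomial of degree at most $L$. Sums and products of a bounded number of regular functions are regular, after enlarging $C,q,L$.

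By (11), (12) and (17), $h^{-\nu}r_X$ is regular. By (10) and (11), we have $|c_X(x,\cdot)|\le\Gamma^2h^{2\nu}$ on $Q_h$ and $\|c_X(x,\cdot)\|\le\Gamma h^\nu$. Thus (17) shows that $h^{-2\nu}c_X(x,\cdot)$ is regular.

Next consider $V=h^{-2\nu}v_X$. With $E(z)=c_X(z,\cdot)$, we have $v_X(z)=\|E(z)\|_X^2$. For $z\in Q_b$,

$$
\Big\|E(z)-\sum_lL_l(z)E(t_l)\Big\|_X=\sup_{\|u\|_X\le1}|u(z)-\Pi_{Q_b}u(z)|\le Cb^\nu.
$$

The function $\|\sum_lL_l(z)E(t_l)\|_X^2$ is a polynomial of bounded degree. It differs from $v_X(z)$ by at most $Cb^\nu(\Gamma h^\nu+b^\nu)$. Hence $V$ is regular.

Apply this last conclusion at the scale $a=\sqrt{bh}\in[b,h]$, and use (18) for the approximating polynomial on $Q_a$. With $\gamma=\min\{\nu,1\}/2$, this gives

$$
|V(z)-V(x)|\le C\Gamma^q\big((a/h)^\nu+b/a\big)\le C\Gamma^q(b/h)^\gamma\qquad(z\in Q_b).\tag{23}
$$

Let $F(t)=(1+t/(\sigma^2N))^{-1}$. Since $N\ge1$, each derivative of $F$ is bounded on $[0,\infty)$, uniformly in $N$. Expand $F(V(z))$ about $V(x)$ with a remainder of order $\lceil\nu/\gamma\rceil$. The Taylor polynomial is a polynomial in the regular function $V-V(x)$, with bounded degree and coefficients. By (23), the remainder is at most $C\Gamma^q\delta$ for a larger $q$. So $F(V)$ is regular.

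Finally, (2) gives

$$
\omega_Xr_X=\frac{h^\nu}{\sigma^2N}\,\big(h^{-2\nu}c_X(x,\cdot)\big)\,F(V)\,\big(h^{-\nu}r_X\big).
$$

The last three factors are regular and $h^\nu\delta=b^\nu$, which proves the claim. ∎

*Proof of Lemma 4.*

*Normalization.* By (10), $\omega_X(x)\ge(1+\tau^2\|\psi_h\|_X^2)^{-1}$. Equations (2) and (16) give $\mathbb E_P[\tau^2\|\psi_h\|_X^2]\le CN$. Jensen's inequality then yields $\bar\omega\ge c/N$. Since $\int\kappa_b=1$, we have $\mathbb E_PS=0$ and $\mathbb E_P\alpha=1$.

*Bias.* Let $\|g\|\le1$. By (14) and (13),

$$
\mathbb E_P[S\,W_Xg]=\mathbb E_P\int\kappa_b(z)\,\omega_X(z)r_X(z)\,dz.
$$

By (6) and Lemmas 5 and 6, the right side differs from $\mathbb E_P[\omega_X(x)r_X(x)]$ by at most $Cb^\nu/N$. Because $r_X(x)+W_Xg=g(x)$,

$$
\big|\mathbb E_P[(\omega_X(x)+S)W_Xg]-\bar\omega\,g(x)\big|\le Cb^\nu/N.
$$

Dividing by $\bar\omega$ proves the bias bound.

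*Second moments.* By (11), (2) and $\tau\le\sigma$,

$$
\mathbb E[e^2\mid X]=\|c_X(x,\cdot)\|^2+\sigma^2|w_X|^2\le\frac{\sigma^2v_X(x)}{\tau^2}\le\frac{\Gamma_X^2}N.\tag{24}
$$

Likewise, $\omega_X(x)\le\Gamma_X^2/(\sigma^2N)$. Put $\lambda=mb^d\le N$. We claim that $\mathbb E_P[S^2\Gamma_X^2]\le C/\lambda$.

Suppose first that $\lambda\ge1$. For $j\ge2$, the $j$th cumulant of $S$ is $m\int(\kappa_b/(mp))^jp=O(\lambda^{1-j})$. Thus $\mathbb E_PS^4\le C/\lambda^2$, and the claim follows from Cauchy–Schwarz and Lemma 5.

If $\lambda<1$, let $Y=\#(X\cap Q_b)$, so that $|S|\le1+CY/\lambda$. Applying (14) twice and using $\Gamma_{X+z}\le\Gamma_X$ gives

$$
\mathbb E_P[Y^2\Gamma_X^2]\le\big(\mathbb E_PY+(\mathbb E_PY)^2\big)\,\mathbb E_P\Gamma_X^2\le C\lambda,
$$

which again proves the claim.

It follows that $\mathbb E_P[\alpha^2\Gamma_X^2]\le C(1+N^2/\lambda)\le CN^2/\lambda$. Together with (24), Lemma 5 and $\Gamma_X\ge1$, this gives all three moment bounds. ∎

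*Proof of Theorem 2.* Both rules use only $J=\lfloor M/2\rfloor$ agents. By Lemma 1, it suffices to bound their risks under $\mathbb E_P$.

Let $M\ge4$, $e_j=\mu_j-f(x)$ and $\bar\alpha=(J-1)^{-1}\sum_{j=2}^J\alpha(X_j)$. Then

$$
T_b-f(x)=\frac1{J-1}\sum_{j=2}^J\alpha(X_j)e_j+(1-\bar\alpha)e_1.
$$

Given $f$, the variables $\alpha(X_j)e_j$ are i.i.d. with mean $\Lambda f$, where $\Lambda g=\mathbb E_P[\alpha W_Xg]-g(x)$. This functional is a finite signed measure, since $|w_X|\le1/\tau$ and Poisson counts have all moments. Lemma 4 gives $\mathbb E(\Lambda f)^2\le Cb^{2\nu}$. The first term therefore has mean square at most $Cb^{2\nu}+CN/(Mmb^d)$.

The factors $1-\bar\alpha$ and $e_1$ are independent. The second term thus has mean square at most $\mathbb E_P\alpha^2\,\mathbb E_Pe^2/(J-1)\le CN/(Mmb^d)$. As $Mm=n$, the second bound in (8) follows. For $M\le3$ that bound is immediate, because $N/(nb^d)\ge1/M$ and $R^*\le1$.

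For the average of $J$ predictions, use the same conditional decomposition with weights equal to one. By (11) and Lemma 5, $|\mathbb E_PW_Xg-g(x)|\le Ch^\nu\|g\|$. The variance term is at most $\mathbb E_Pe^2/J\le C/(MN)=C/(nh^d)$. ∎

*Proof of Theorem 3.* Theorem 1 gives the lower bound. Here $N=m^\beta=h^{-2\nu}$, so the first bound in (8) is at most $Cm^{-\beta}$. This settles the case $M\le N$. If $M>N$, take $b=(N/n)^{1/(2s)}\le h$. The second bound in (8) is then $C(n/N)^{-\beta}$. ∎

*Proof of Theorem 4.* Lemma 2 gives the lower bound. The stated $\tau$ is admissible, with $h=\max\{n^{-1/(2s)},m^{-1/d}\}$. If $h=n^{-1/(2s)}$, the first bound in (8) is $Cn^{-\beta}$. Otherwise $N=1$, and the second bound with $b=n^{-1/(2s)}\le h$ is $Cn^{-\beta}$. ∎

## Appendix D. Proof of Proposition 1

(i) If $m$ is bounded, the hypothesis bounds $M$, and Lemma 2 suffices. So assume that $m$ is large, and take $G$ and $\phi$ from the proof of Lemma 3.

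Choose a small constant $\eta>0$ such that a Poisson design has on average at most $\sigma^2N/(8C_1)$ points in $\operatorname{supp}\psi_{\eta h}$. Let $G'$ consist of the designs in $G$ with at most $\sigma^2N/(4C_1)$ such points. Lemma 1 with $J=1$, (19), the Chernoff bound and a union bound show that all $M$ designs lie in $G'$ with probability at least $1-CMe^{-cN}$. This exceeds $1/2$ when $c_0$ is small and $m$ is large.

Let $g=\psi_{\eta h}-\phi/2$. Then $g(x)=1/2$ and $\|g\|^2\le CN$. On $G'$, equation (20) gives $W_Xg\le1/4-1/4=0$. When all designs lie in $G'$ and the weights are nonnegative, (3) therefore yields

$$
\varrho\ge\frac1{4\|g\|^2}\ge\frac cN=cm^{-\beta}.
$$

(ii) Lemma 5 applies at every test point, so $\mathbb E_Pv_X(z)\le Ch^{2\nu}$ for all $z\in\mathbb X$. By (10) and (2), $\mathbb E_P|\omega_X(z)|\le C/N$. Lemma 1 and (14) give

$$
\mathbb E|W_{X_j}\psi_{\eta h}|\le Cm(\eta h)^d/N=C\eta^d\le1/2
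$$

for a small constant $\eta$. Use $\psi_{\eta h}/\|\psi_{\eta h}\|$ in (3) with $a_j=1/M$, and apply Jensen's inequality. The risk is at least $1/(4\|\psi_{\eta h}\|^2)\ge ch^{2\nu}\ge cm^{-2\nu/d}$. ∎
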